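# RPFL: Nearly Minimizing the Number of Uploads for Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated Learning can save uplink traffic by letting clients withhold irrelevant updates. Wang, Wang and Li built CMFL on this idea and left open how few uploads suffice on non-IID data. We answer this question for convex losses, in the worst case and up to one logarithmic factor. Let the clients hold continuous convex losses on a convex body in $\mathbb R^d$, each measured from its own minimum. Suppose the server knows that the average loss has minimum at most $\Gamma$ and maximum at most $M$. We present Relevance-Polled Federated Learning (RPFL), in which a client uploads its subgradient update only when it aligns with a broadcast feedback vector. RPFL reaches error $\alpha$ with probability $0.9$ using $O(d\log(2M/\alpha)+d(\Gamma/\alpha)^2\log(2+d\Gamma/\alpha))$ expected uploads in total. The bound involves neither the number of clients nor any Lipschitz, smoothness or conditioning constant. Conversely, on the cube with $d\ge2$, small $\alpha/M$ and sufficiently many clients, every protocol needs $\Omega(d\log(M/\alpha)+d(\Gamma/\alpha)^2)$ uploads, even with unlimited message length and rounds. Only uploads are charged; broadcasts and computation are free.**

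## I. Introduction

In Federated Learning (FL) [2], a server trains a model on data that stay with $D$ clients, whose uplinks are slow and costly. Wang, Wang and Li [1] proposed to reduce the *number* of uploads. In their algorithm, CMFL, a client compares its update with feedback from the server and stays silent unless the two align. They posed the goal of minimizing the total number of uploads subject to convergence, and noted that this minimization is open for non-IID data. Their theorem concerns convergence and does not bound the uploads.

Existing theory offers two kinds of bounds. Sampled gradient methods can be independent of $D$, but they pay for Lipschitz or smoothness constants. Cutting-plane methods avoid those constants, but they hear from every client in each of about $d\log(1/\alpha)$ steps.

We ask whether client self-selection can remove both costs at once. For convex losses it can. Apart from the dimension and a logarithmic range term, the cost is governed by the *heterogeneity gap*: the amount by which the best shared model is worse, on average, than the clients' own best models.

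Our algorithm, Relevance-Polled Federated Learning (RPFL), keeps the client side of CMFL. A client computes one subgradient, tests its alignment with a feedback vector, and uploads it unchanged if the test passes. The changes are that alignment is an inner product, and that the feedback and threshold are random. The feedback is drawn according to the server's remaining uncertainty about the optimum.

Let $\Gamma$ be a known bound on the heterogeneity gap and $M$ a known bound on the average excess loss, as defined in Sec. II. We prove three results.

- **Upper bound** (Theorem 2). For any number of clients, RPFL reaches error $\alpha\le M$ with probability $0.9$ using
$$O\!\left(d\log\frac{2M}{\alpha}+d\,\frac{\Gamma^2}{\alpha^2}\log\Big(2+\frac{d\Gamma}{\alpha}\Big)\right)$$
expected uploads. For $\alpha\ge\Gamma$, this is the order of the number of subgradients that a cutting-plane method uses on a *single* function.
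- **Lower bound** (Theorem 3). On the cube, with $d\ge2$, $\alpha\le10^{-7}M$ and $D\ge d(M/\alpha)^2$, no protocol improves on this by more than the last logarithm.
- **Separation** (Theorem 4). Upload rules that see only the signs and Euclidean norm of an update, including CMFL's rule, can need $\Omega(\min\{D,M/\alpha\})$ uploads where RPFL needs $O(\log(2M/\alpha))$.

These are complexity results. The constants are large, and we report no experiments.

## II. Model and Background

### A. Federated Learning

**Losses.** Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior. Client $k$ holds a continuous convex function $f_k:\mathcal X\to\mathbb R$. Put
$$f=\frac1D\sum_{k=1}^D f_k,\qquad f^*=\min_{\mathcal X}f,\qquad f^\circ=\frac1D\sum_{k=1}^D\min_{\mathcal X}f_k .$$
The server knows numbers $0\le\Gamma\le M$ such that
$$f^*-f^\circ\le\Gamma,\qquad \max_{\mathcal X}f-f^\circ\le M. \tag{1}$$
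The gap $f^*-f^\circ$ is the measure of non-IID data used by Li et al. [4]. Both conditions concern averages, so one client's loss may vary by as much as $DM$.

**Protocols.** In each round the server broadcasts a message. Each client then uploads a message or stays silent, depending on its index, its loss, its coins and the broadcasts so far. The server sees who was silent. It halts almost surely and outputs $\hat x\in\mathcal X$.

Our lower bounds allow arbitrary messages. Our algorithm uploads only subgradients, treated as exact real vectors.

### B. Objectives

**Minimizing the uploads.** Let $\Phi$ be the total number of uploads, called the accumulated communication rounds in [1]. For $0<\alpha\le M$, a protocol is *$\alpha$-accurate* if $f(\hat x)\le f^*+\alpha$ with probability at least $0.9$ on every instance satisfying (1). Its *cost* is the worst-case value of $\mathbb E\Phi$. We seek the least cost of an $\alpha$-accurate protocol.

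**Guaranteeing convergence.** The formulation in [1] also requires the time-averaged error to vanish if training continues. Remark 3 after Theorem 1 provides this.

We write $a^+=\max\{a,0\}$, and logarithms are natural.

### C. Related Work

**Selective uploading.** Gaia [3] withholds small updates, and LAG [5] withholds gradients that have changed little. Sampling by gradient size or by Lipschitz constants is studied in [6], [7]. The guarantees in [5]–[7] depend on Lipschitz or smoothness constants. So do the optimal finite-sum rates of [8] and the recent minimax rates for federated interpolation in [9]. These bounds are dimension-free, and they can be better than ours on well-conditioned problems in high dimension.

**Cutting planes.** The center-of-gravity method [10] needs no such constants and uses $O(Dd\log(2M/\alpha))$ uploads. When loss $k$ depends on $d_k$ coordinates, Dong et al. [11] replace $Dd$ by $\sum_kd_k$, and Ghadiri et al. [12] give bit-complexity bounds. Both still grow with $D$. When $\Gamma=0$, any one dissatisfied client supplies a valid cut, as in distributed linear programming [13]. Our upper bound is of interest for $\Gamma>0$, where such cuts are invalid.

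**Coresets.** Sensitivity sampling [14] gives relative error $\varepsilon$ for structured losses. For $\ell_1$ regression, $\tilde O(d/\varepsilon^2)$ rows suffice [15]. For general convex losses, however, the total sensitivity can equal $D$. Raj, Musco and Mackey [16] address this obstacle by sampling locally, under smoothness assumptions. We obtain the order $d/\varepsilon^2$ for all nonnegative convex losses, given an attainable target loss. We find a good model and do not construct a coreset. We know of no earlier bound of this generality.

**Borrowed tools.** The server runs continuous exponential weights [17], [19]. Adding a correction of order $\eta^2$ to a linearized loss comes from second-order online learning [17], [18]. There the correction is a square, whereas ours is a hinge.

## III. Intuition and Challenges

### A. Intuition

Subgradients do not change when a constant is added to a loss. Throughout Secs. III and IV we therefore normalize $\min f_k=0$, so that
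$$f_k\ge0,\qquad f^*\le\Gamma,\qquad f\le M.$$
If $g_k$ is a subgradient of $f_k$ at $x$, then for every $y\in\mathcal X$,
$$\langle g_k,y-x\rangle\le f_k(y)-f_k(x),\qquad \langle g_k,y-x\rangle^+\le f_k(y). \tag{2}$$

Take $y$ to be a minimizer $x^*$ of $f$. Then $\langle g_k,x^*-x\rangle^+$ measures how strongly the update $-g_k$ points away from the optimum. By (2), its average over the clients is at most $\Gamma$, at every $x$ and however large the gradients are. Thus $\Gamma$ limits the total harm that outlying updates can do.

### B. Challenges

**How to use an update that may be wrong?** A hard cut along one client's gradient can remove $x^*$. The server must lower its belief on one side of the cut without discarding that side. It must also choose the strength of this step without any bound on the gradients.

**How to find relevant clients without hearing from all of them?** The right sampling probabilities have a normalizing sum that nobody knows. Collecting even one scalar from each client would cost $D$ uploads.

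## IV. Relevance-Polled Federated Learning

### A. Key Insight

**Relevance is relative to uncertainty.** The server maintains a log-concave density $q$ over models, with covariance about $\Sigma$. A gradient $g$ is informative when $\langle g,y\rangle$ varies widely under $q$, that is, when $g^\top\Sigma g$ is large. An alignment test against $\bar u\sim\mathcal N(0,\Sigma)$ selects clients at a rate proportional to $(g^\top\Sigma g)^{1/2}$. As in random-access networks, the server lowers the threshold geometrically until somebody answers.

**A hinge pays for the sampling noise.** Write $z(y)$ for the uploaded linear function, scaled to have variance about one. The server multiplies $q$ by $\exp(-\eta z-b\eta^2z^+)$.

Log-concavity makes the mean of $z^+$ at least a constant, so the hinge outweighs the variance of the step. At $x^*$, the expected penalty from the hinge is controlled by (2). A square would have the first property but not the second.

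### B. The Algorithm

The inputs are $\alpha,\Gamma,M$, a number $\Lambda\ge1$, and a positive continuous log-concave density $q_1$ on $\mathcal X$. Set
$$b=5\cdot10^5,\quad n=\Big\lceil2(b+176)\Big(1+\frac\Gamma\alpha\Big)\Big\rceil,\quad \eta=\frac1{4n},\quad \gamma=\frac{\eta}{4\sqrt{2\pi}},\quad H=\frac{\Lambda}{\gamma\alpha}. \tag{3}$$
The polling rates are $\tau_j=1.1^j/(10M)$. Let $J$ be the least $j\ge0$ with $\tau_j\ge\eta/\alpha$.

---

**Algorithm 1** Relevance-Polled FL

**GlobalOptimization.** For $t=1,2,\dots$:

1. Let $m_t$ and $C_t$ be the mean and covariance of $q_t$. Take any $c_t,\Sigma_t$ with $C_t\preceq\Sigma_t\preceq2C_t$ and $\|\Sigma_t^{-1/2}(c_t-m_t)\|\le\eta/2$.
2. Broadcast a model $x_t$ drawn uniformly from $B_t=\{y:\|\Sigma_t^{-1/2}(y-c_t)\|\le\eta/2\}$.
3. For $j=0,\dots,J$, hold a *poll*: broadcast a fresh $\bar u\sim\mathcal N(0,\Sigma_t)$ and the threshold $v=D/\tau_j$. Stop after the first poll with an upload. Let $T_t$ be the sum of $\tau_j$ over the polls held.
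4. For each uploaded $u_k=-g_k$, independently draw $N_k$ from the Poisson law of mean $\langle u_k,\bar u\rangle/v$, conditioned to be positive. Put $N_k=0$ for silent clients, and $N=\sum_kN_k$.
5. For each uploader let $z_k(y)=\langle g_k,y-x_t\rangle/(g_k^\top\Sigma_tg_k)^{1/2}$. Set
$$W_t=\mathbf 1\{N\le n\}\sum_kN_k\big(\eta z_k+b\eta^2z_k^+\big),\qquad q_{t+1}\propto q_te^{-W_t}.$$
6. If $\sum_{s\le t}T_s\ge H$, return $\hat x=\sum_sT_sx_s/\sum_sT_s$.

**LocalUpdate.** On receiving $x_t$, client $k$ computes $u_k=-g_k$ for some $g_k\in\partial f_k(x_t)$.

**CheckRelevance.** In each poll, client $k$ draws a fresh $\xi\sim\mathrm{Exp}(1)$ and uploads $u_k$ if $\langle u_k,\bar u\rangle>v\xi$.

---

Each $W_t$ is convex, so every $q_t$ is log-concave. Clients keep no state between iterations. An iteration has $O(\log(2M/\alpha))$ polls and at most $N$ uploads.

The exact mean and covariance qualify in step 1. The tolerance allows estimates from log-concave sampling [20]. We do not analyze the server's running time.

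### C. Convergence Guarantee

Write $\Delta_t=f(x_t)-f^*$.

**Theorem 1 (Convergence Guarantee).** *Assume (1). Suppose some density $\rho$ on $\mathcal X$ satisfies $\mathbb E_\rho f\le f^*+\alpha/16$ and $\mathrm{KL}(\rho\|q_1)\le\Lambda$. Then Algorithm 1 has the following properties.*

*(i) $\mathbb E\sum_tT_t\Delta_t\le\alpha H$, and hence $\mathbb Ef(\hat x)\le f^*+\alpha$.*

*(ii) $\mathbb E\Phi\le3\Lambda/\eta^2=O(\Lambda(1+\Gamma/\alpha)^2)$, and the expected number of iterations is at most $24\Lambda/\eta^2$.*

*(iii) With probability at least $49/50$, $\mathrm{KL}(\rho\|q_t)\le150\Lambda$ for all $t$.*

Three remarks precede the proof.

1) *A uniform prior always works.* Let $\mathcal L(s)=\{y\in\mathcal X:f(y)\le f^*+s\}$. Contracting toward $x^*$ gives
$$\operatorname{vol}\mathcal L(s)\ge(s/s')^d\operatorname{vol}\mathcal L(s')\qquad(0<s\le s'). \tag{4}$$
Since $\mathcal L(M)=\mathcal X$, we may take $q_1$ uniform on $\mathcal X$, $\rho$ uniform on $\mathcal L(\alpha/16)$, and $\Lambda=d\log(16M/\alpha)$.

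2) *A good prior replaces the dimension.* If $q_1$ is known to give mass at least $p$ to $\mathcal L(\alpha/16)$, then $\Lambda=1+\log(1/p)$ works. Take $\rho$ to be $q_1$ conditioned on that set.

3) *Training can continue to convergence.* Run the algorithm with a uniform prior and targets $\alpha2^{-i}$, keeping the latest output as the global model. The expected errors are summable. Hence the error and its time average tend to zero almost surely.

The first two lemmas concern one iteration, so we drop $t$. We use three standard facts [20, Sec. 5]. Linear images of log-concave vectors are log-concave. A real log-concave $Y$ with mean $0$ and variance $1$ has density at most $1$. It also satisfies $\Pr(|Y|>r)\le e^{1-r}$.

**Lemma 1.** *For $g\ne0$, let $z(y)=\langle g,y-x\rangle/(g^\top\Sigma g)^{1/2}$. Then*
$$|\mathbb E_qz|\le\eta,\qquad \mathbb E_qz^+\ge\tfrac1{24},\qquad \mathbb E_q\big[z^2e^{|z|/2}\big]\le110 .$$
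*Moreover, $x$ is interior to $\mathcal X$, so the required subgradients exist.*

*Proof.* Steps 1 and 2 give $\|\Sigma^{-1/2}(x-m)\|\le\eta$, which implies the first bound. The variance of $z$ lies in $[1/2,1]$. Let $Y$ be the standardization of $z$.

The density bound gives $\mathbb E|Y|\ge\int_0^{1/2}(1-2r)\,dr=1/4$, so $\mathbb EY^+\ge1/8$. Thus $\mathbb E_qz^+\ge1/(8\sqrt2)-\eta\ge1/24$.

Since $|z|\le1+|Y|$, the variable $|z|$ is stochastically dominated by $2+\mathrm{Exp}(1)$. The third expectation is therefore at most $e\int_0^\infty(2+r)^2e^{-r/2}dr=40e<110$.

If $x$ were not interior, some $g\ne0$ would make $z\le0$ on $\mathcal X$, contradicting the second bound. □

Put $s_k=(g_k^\top\Sigma g_k)^{1/2}/(\sqrt{2\pi}D)$ and $S=\sum_ks_k$. The next lemma shows that polling samples in proportion to $s_k$, although nobody knows $S$.

**Lemma 2.** *Conditionally on everything before the polls,*
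$$\mathbb EN_k=s_k\,\mathbb ET,\qquad \mathbb E[N_k(N-1)]\le44\,\mathbb EN_k .$$
*Consequently $\mathbb EN^2\le45\,\mathbb EN$, $\mathbb EN\le45$, and*
$$\mathbb E\big[N_k\mathbf 1\{N\le n\}\big]=\theta_ks_k\,\mathbb ET\quad\text{for some }\theta_k\in[1-176\eta,1]. \tag{5}$$

*Proof.* Consider poll $j$ alone. Given $\bar u$, client $k$ uploads with probability $1-e^{-\mu_k}$, where $\mu_k=\tau_j\langle u_k,\bar u\rangle^+/D$. Its count in this poll is therefore Poisson with mean $\mu_k$, independently of the other counts.

Gaussian moments give $\mathbb E\mu_k=\tau_js_k$ and $\mathbb E\mu_k^2=\pi\tau_j^2s_k^2$. Put $\lambda_j=\tau_jS$. By Cauchy–Schwarz, the counts in this poll satisfy
$$\mathbb EN_k=\tau_js_k,\qquad \mathbb E[N_k(N-1)]=\sum_l\mathbb E[\mu_k\mu_l]\le\pi\tau_js_k\lambda_j. \tag{6}$$
When $\lambda_j>1$, the second-moment inequality shows that the poll has an upload with probability at least
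$$\frac{\lambda_j^2}{\lambda_j+\pi\lambda_j^2}\ge\frac1{1+\pi}>0.24 .$$

Lemma 1 and (2) give $(g_k^\top\Sigma g_k)^{1/2}\le24\,\mathbb E_qf_k$. Hence $S\le24M/\sqrt{2\pi}<10M$, and $\lambda_0\le1$.

Let $R_j$ be the probability that poll $j$ is held, so that $\mathbb ET=\sum_jR_j\tau_j$. If there is a first index $i\le J$ with $\lambda_i>1$, then $\lambda_i\le1.1$ and
$$\sum_{j\ge i}R_j\tau_j\lambda_j\le1.1R_i\tau_i\sum_{l\ge0}(0.76\cdot1.1^2)^l\le14R_i\tau_i .$$
All other indices have $\lambda_j\le1$. In either case, $\sum_jR_j\tau_j\lambda_j\le14\,\mathbb ET$.

Only the last poll can have nonzero counts. Summing (6) with weights $R_j$ thus proves the first two claims, since $14\pi<44$. Summing over $k$ gives $\mathbb EN^2\le45\,\mathbb EN$, and Jensen's inequality gives $\mathbb EN\le45$. Finally, $N_k\mathbf 1\{N>n\}\le N_k(N-1)/n$ and $44/n=176\eta$, which gives (5). □

Let $\Psi_t=\mathrm{KL}(\rho\|q_t)$. Write $N^{(t)}$ for the value of $N$ in iteration $t$, and $\mathbb E_t$ for expectation given everything before that iteration's polls.

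**Lemma 3.** *In every iteration,*
$$\mathbb E_t\Psi_{t+1}\le\Psi_t-\mathbb E_t\big[\eta^2N^{(t)}+\gamma T_t(3\Delta_t-\alpha)\big]. \tag{7}$$

*Proof.* We have $\Psi_{t+1}-\Psi_t=\log\mathbb E_qe^{-W}+\mathbb E_\rho W$. We bound the two terms separately.

*The normalizer.* Suppose $1\le N\le n$, and put $\bar z=\sum_k(N_k/N)|z_k|$. Since $b\eta\le1$, we have $|W|\le2\eta N\bar z\le\bar z/2$. The function $r^2e^{r/2}$ is convex on $[0,\infty)$, so Lemma 1 gives
$$\mathbb E_qW\ge(b/24-1)\eta^2N,\qquad \tfrac12\mathbb E_q\big[W^2e^{|W|}\big]\le220\eta^2N^2 .$$
Now use $e^{-w}\le1-w+\frac12w^2e^{|w|}$ and $\log r\le r-1$. For every value of $N$ we obtain
$$\log\mathbb E_qe^{-W}\le-(b/24-1)\eta^2N\mathbf 1\{N\le n\}+220\eta^2N^2 .$$
By Lemma 2 and $176\eta\le1/2$, the expectation of the right side is at most
$$\eta^2\big[-\tfrac12(b/24-1)+9900\big]\mathbb E_tN\le-\eta^2\,\mathbb E_tN. \tag{8}$$

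*The comparator.* Fix $y\in\mathcal X$. In (5), the factor $s_k$ cancels the normalization of $z_k$. Taking $\theta_k=1$ when $g_k=0$, and applying (2), we get
$$\begin{aligned}
\mathbb E_tW(y)&=4\gamma\,\mathbb E_tT\cdot\frac1D\sum_k\theta_k\big(\langle g_k,y-x\rangle+b\eta\langle g_k,y-x\rangle^+\big)\\
&\le4\gamma\,\mathbb E_tT\cdot\big[(1+b\eta)f(y)-(1-176\eta)f(x)\big].
\end{aligned}$$
The last step uses $f_k\ge0$. By (3), $(b+176)\eta\le\alpha/(8(\alpha+\Gamma))$. The average of the bracket over $y\sim\rho$ is therefore at most
$$(b+176)\eta\Gamma+(1+b\eta)\frac\alpha{16}-(1-176\eta)\Delta_t\le\frac\alpha4-\frac34\Delta_t .$$
Adding (8) proves (7). □

*Proof of Theorem 1.* Each iteration has $\tau_0\le T_t\le11\tau_J\le1.1/\alpha\le H$. So the number of iterations is bounded, and at termination $H\le\sum_tT_t\le2H$. Summing (7) and using $\Psi_t\ge0$ gives
$$\eta^2\,\mathbb E\sum_tN^{(t)}+3\gamma\,\mathbb E\sum_tT_t\Delta_t\le\Lambda+2\gamma\alpha H=3\Lambda .$$
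Both terms on the left are nonnegative. The second gives (i), because $f(\hat x)-f^*\le H^{-1}\sum_tT_t\Delta_t$ by convexity. The first gives the upload bound.

An iteration without an upload has $T_t\ge\eta/\alpha$. There are thus at most $2H\alpha/\eta\le21\Lambda/\eta^2$ such iterations, which completes (ii).

By (7), the process $\Psi_t+\gamma\alpha(2H-\sum_{s<t}T_s)$, stopped at termination, is a nonnegative supermartingale. It dominates $\Psi_t$ and starts at no more than $3\Lambda$. The maximal inequality gives (iii). □

### D. Separating Range from Heterogeneity

With a uniform prior, Theorem 1 multiplies $(\Gamma/\alpha)^2$ by $\log(M/\alpha)$. Two runs make these costs additive. A coarse run locates the region of good models, and a flattened copy of one of its densities serves as the prior for a fine run.

**Theorem 2 (Upload Complexity).** *For every $\mathcal X$, $D$, $0\le\Gamma\le M$ and $0<\alpha\le M$, there is an $\alpha$-accurate protocol, consisting of at most two runs of Algorithm 1, whose cost is*
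$$O\!\left(d\log\frac{2M}\alpha+d\,\frac{\Gamma^2}{\alpha^2}\log\min\Big\{2+\frac{d\Gamma}\alpha,\ \frac{2M}\alpha\Big\}\right).$$
*The constant is absolute. The expected number of iterations obeys the same bound.*

For example, suppose the original losses are nonnegative, $f\le M$, and the server has a target $a\in(0,M]$ with $f^*\le a$. Take $\Gamma=a$ and $\alpha=\varepsilon a$, where $0<\varepsilon\le1$. Then loss $(1+\varepsilon)a$ is reached with probability $0.9$ using
$$O\big(d\varepsilon^{-2}\log(2d/\varepsilon)+d\log(2M/a)\big)$$
expected uploads.

**Lemma 4.** *Let $q$ be a positive continuous log-concave density on $\mathcal X$, and let $q'\propto q^\beta$ with $0<\beta\le1$. If $\rho$ is uniform on $A\subseteq\mathcal X$, then*
$$\mathrm{KL}(\rho\|q')\le\beta\,\mathrm{KL}(\rho\|q)+d\log\frac1\beta+(1-\beta)\log\frac1{\|q\|_\infty\operatorname{vol}A}.$$

*Proof.* Let $y_0$ maximize $q$. Log-concavity gives $q(y)^\beta\|q\|_\infty^{1-\beta}\le q(\beta y+(1-\beta)y_0)$. Integrating yields $\int q^\beta\le\beta^{-d}\|q\|_\infty^{\beta-1}$. Substitute this into
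$$\mathrm{KL}(\rho\|q')=\beta\,\mathrm{KL}(\rho\|q)-(1-\beta)\log\operatorname{vol}A+\log\int q^\beta.\qquad\square$$

*Proof of Theorem 2.* One run with a uniform prior and target $\alpha/10$ is $\alpha$-accurate by Markov's inequality. It costs $O(d(1+\Gamma/\alpha)^2\log(2M/\alpha))$. This settles the case $\Gamma\le\alpha$ and the second entry of the minimum. Assume from now on that $\Gamma>\alpha$.

Let $\rho$ be uniform on $A=\mathcal L(\alpha/800)$, and put $\Lambda_1=d\log(800M/\alpha)$.

*The coarse run.* Run Algorithm 1 with a uniform prior, parameter $\Lambda_1$, and target error $\Gamma$. Its parameters $\eta_1,\gamma_1$ are absolute constants. Theorem 1 applies with comparator $\rho$, so the run costs $O(\Lambda_1)$.

The server then selects one iteration $t$ with probability proportional to $T_t$. This probability is at most $T_t/H_1$, where $H_1=\Lambda_1/(\gamma_1\Gamma)$. Put $G=\mathcal L(50\Gamma)$ and $p=\eta_1/150$. Each of the following events has probability at most $1/50$.

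- *The model $x_t$ lies outside $G$.* This follows from Theorem 1(i) and Markov's inequality.
- *$\mathrm{KL}(\rho\|q_t)>150\Lambda_1$.* This follows from Theorem 1(iii).
- *$x_t\in G$ and $\operatorname{vol}G<p\operatorname{vol}B_t$.* Each iteration has this property with conditional probability at most $p$, because its model is uniform in its ellipsoid. The expected number of such iterations is at most $24p\Lambda_1/\eta_1^2$. Each is selected with probability at most $1.1/(\Gamma H_1)=1.1\gamma_1/\Lambda_1$. The product is at most $3p/\eta_1=1/50$.

*Flattening.* Suppose none of these events occurs. The ellipsoid $B_t$ contains the image under $\Sigma_t^{1/2}$ of a cube of side $\eta_1/\sqrt d$. Together with (4), this gives
$$\operatorname{vol}A\ge p\Big(\frac{\alpha\eta_1}{40000\,\Gamma\sqrt d}\Big)^d(\det\Sigma_t)^{1/2}.$$
The entropy of $q_t$ is at least $-\log\|q_t\|_\infty$ and at most that of a Gaussian with covariance $\Sigma_t$. Hence $\|q_t\|_\infty^{-1}\le(2\pi e)^{d/2}(\det\Sigma_t)^{1/2}$.

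Take $\beta=d/\Lambda_1$ and $q'\propto q_t^\beta$. The determinants cancel in Lemma 4, so for an absolute constant $C$,
$$\mathrm{KL}(\rho\|q')\le\Lambda_2:=Cd\log\frac{2d\Gamma}\alpha+d\log\log\frac{800M}\alpha .$$

*The fine run.* Run Algorithm 1 with prior $q'$, parameter $\Lambda_2$ and target $\alpha/50$, and let $\eta_2$ be its step parameter. If the run would exceed $1200\Lambda_2/\eta_2^2$ iterations, abort and output any model.

When none of the three events occurred, Theorem 1 applies with the same $\rho$. The run is then aborted with probability at most $1/50$. It ends with error above $\alpha$ with probability at most $1/50$. The total failure probability is at most $5/50$.

Whatever happened in the coarse run, Lemma 2 bounds the expected uploads of each iteration by $45$. The fine run therefore costs $O(\Lambda_2\Gamma^2/\alpha^2)$. Finally, apply $r\log L\le r\log r+L$ with $r=\Gamma^2/\alpha^2$ and $L=\log(800M/\alpha)$. This absorbs the double logarithm into the stated bound. □

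## V. Evaluation Against Lower Bounds

We compare RPFL first with all protocols, and then with rules based on signs and norms.

Any instance with $D'\le D$ clients can be padded to $D$ clients. Multiply its losses by $D/D'$ and give the other clients the zero loss. This preserves $f$ and $f^\circ$, so we describe only the active clients.

### A. Comparison with Arbitrary Protocols

**Theorem 3 (Lower Bound).** *Let $\mathcal X$ be a cube, $d\ge2$, $D\ge3d$, $0\le\Gamma\le M$ and $\alpha\le10^{-7}M$. Every $\alpha$-accurate protocol has cost*
$$\Omega\!\left(\min\Big\{D,\ d\,\frac{\Gamma^2}{\alpha^2}\Big\}+d\log\min\Big\{\frac Dd,\ \frac M\alpha\Big\}\right).$$

Two remarks relate this to Theorem 2.

1) *The bounds nearly match.* For $D\ge d(M/\alpha)^2$, the lower bound is $\Omega(d\Gamma^2/\alpha^2+d\log(M/\alpha))$. Theorem 2 then loses at most one logarithm, and only a constant when $\Gamma=O(\alpha)$.

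2) *A restriction on $D$ is necessary.* With arbitrary messages, every client can upload its whole loss once.

Silence carries information, so the proof cannot simply count the losses that are uploaded. We reduce protocols to a guessing game, in the style of self-directed learning [21].

**Lemma 5.** *Suppose each active client's loss is determined by one bit, and fix all coins of a protocol. Its output can be computed by adaptive* probes, *each of which names a new client, guesses its bit, and then sees the bit. The number of correct guesses is at most $\Phi$.*

*Proof.* Simulate each round one client at a time. Nothing needs to be learned if the client's loss is already known, or if it would stay silent under both values of its bit. Otherwise probe it, guessing a value under which it would upload in this round. Each correct guess corresponds to a distinct upload. □

*Proof of Theorem 3.* We prove each term using a random instance. We may translate and rescale the cube.

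**The heterogeneity term.** We may assume $\Gamma\ge100\alpha$, since otherwise the second term dominates up to a constant. The instance consists of $d$ majority problems, as in lower bounds for $\ell_1$ regression [23].

Take $\mathcal X=[-1,1]^d$ and $m=\min\{\lfloor D/d\rfloor,\lfloor(\Gamma/(100\alpha))^2\rfloor\}$. For $j\le d$ and $i\le m$, client $(j,i)$ has an independent uniform sign $\omega_{ji}$ and the loss $\frac\Gamma2(1-\omega_{ji}x_j)$. Condition (1) holds. Put
$$Z_j=\sum_i\omega_{ji},\qquad Y=\sum_j|Z_j|,\qquad Q=\sum_jZ_j\hat x_j .$$
The error equals $\Gamma(Y-Q)/(2md)$, and $Q\ge-Y$ always.

Szarek's sharp Khinchin inequality [22] gives $\mathbb E|Z_j|\ge\sqrt{m/2}$. Also $(\mathbb EY^2)^{1/2}\le d\sqrt m$. Applying Cauchy–Schwarz on the failure event,
$$\mathbb EQ\ge\mathbb EY-2\sqrt{0.1}\,d\sqrt m-\frac{2md\alpha}\Gamma\ge\frac{d\sqrt m}{20}. \tag{9}$$

Let $P_j$ be the number of probed signs in group $j$, and let $Z_j'$ be their sum. Given the coins and the probes, the unprobed signs remain uniform. Thus $\mathbb EQ\le\sum_j\mathbb E|Z_j'|$.

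Martingale orthogonality gives $\mathbb E(Z_j')^2=\mathbb EP_j$. Each guess is correct with probability $1/2$, so $\sum_j\mathbb EP_j\le2\,\mathbb E\Phi$. Hence $\mathbb EQ\le\sqrt{2d\,\mathbb E\Phi}$, and (9) yields $\mathbb E\Phi\ge dm/800$.

**The logarithmic term.** We construct instances with zero heterogeneity gap in which a client's bit reveals little about the optimum.

*A planar configuration.* For a line $\ell$ and a point $P=(s,t)$, define the residual $R(\ell,P)=\ell(s)-t$. Let
$$\ell_1(s)=-s,\quad\ell_2(s)=s,\quad\ell_3(s)=2,\qquad(s_1,s_2,s_3)=(-1,1,3).$$
The numbers $e_{ac}=\ell_c(s_a)-\ell_a(s_a)$ are
$$(e_{12},e_{13})=(-2,1),\qquad(e_{21},e_{23})=(-2,1),\qquad(e_{31},e_{32})=(-5,1).$$
For each $a$, the two values have opposite signs.

With $\lambda=1/100$, define the affine maps
$$F_a(s,t)=\big(s_a+\lambda s,\ \ell_a(s_a+\lambda s)+\lambda^2t\big).$$
The map $F_a$ sends the line $y_1s+y_2$ to the line $\ell_a(s)+\lambda y_1(s-s_a)+\lambda^2y_2$. It preserves the set of points with coordinates in $[-4,4]$ and the set of lines with coefficients in $[-4,4]$. For such points and lines, and for $a\ne c$,
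$$R(F_a\ell,F_aP)=\lambda^2R(\ell,P),\qquad |R(F_c\ell,F_aP)-e_{ac}|\le8\lambda+4\lambda(4+4\lambda)+8\lambda^2<\tfrac12. \tag{10}$$

For words $w,\theta\in\{1,2,3\}^h$, let $P_w=F_{w_1}\cdots F_{w_h}(0,0)$. Let $L_\theta$ be the image of the line $t=1$ under $F_{\theta_1}\cdots F_{\theta_h}$. By (10), the following hold.

- Every residual satisfies $|R(L_\theta,P_w)|\ge\delta:=\lambda^{2h}$.
- If $w$ and $\theta$ first differ at position $i$, the residual has the sign of $e_{w_i\theta_i}$.
- Distinct words $\theta$ have distinct sign patterns over all $w$. To separate two words, choose $w$ to follow their common prefix and then take the third digit.

*The instance.* Put $K=\lfloor d/2\rfloor$. Let $h$ be the largest integer with $K3^h\le D$ and $250\cdot30000^h\le M/\alpha$. Our assumptions give $h\ge1$ and $h=\Omega(\log\min\{D/d,M/\alpha\})$.

Take $\mathcal X=[-4,4]^d$, and read the $j$th pair of coordinates of $x$ as a line $x^j$. Draw independent uniform words $\theta^1,\dots,\theta^K$. Client $(j,w)$ has the bit $\omega=\operatorname{sgn}R(L_{\theta^j},P_w)$ and the loss
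$$\frac M{25}\big(\delta-\omega R(x^j,P_w)\big)^+ .$$
These losses are convex and lie in $[0,M]$. They all vanish when $x^j=L_{\theta^j}$ for every $j$. So (1) holds for every $\Gamma\ge0$.

Call block $j$ *solved* if $\omega R(\hat x^j,P_w)>0$ for all its clients. If a fraction $U$ of the blocks is unsolved, the error is at least $UM\delta/(25\cdot3^h)\ge10\alpha U$. Success therefore requires $U\le1/10$, and so $\mathbb EU\le1/5$.

*Counting probes.* For the analysis, maintain an exposed prefix of each $\theta^j$, initially empty. Call a probe of $(j,w)$ *fresh* if this prefix is shorter than $h$ and $w$ extends it. The result of any other probe is determined by the exposed digits.

At a fresh probe, expose further digits up to and including the first disagreement with $w$, or to the end of the word. This determines the result and leaves the unexposed digits independent and uniform.

A fresh probe exposes at most $\sum_{i\ge0}3^{-i}=3/2$ digits in conditional expectation. Its guess is correct with conditional probability at least $1/3$, because one value of the next digit forces the guessed sign. By Lemma 5, the expected number of exposed digits is at most $\frac92\mathbb E\Phi$.

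The output is determined by the coins and the exposed digits, and a given line solves at most one word. A block with an unexposed digit is therefore unsolved with conditional probability at least $2/3$. Since $\mathbb EU\le1/5$, at least $0.7K$ words are fully exposed in expectation. Hence $\mathbb E\Phi\ge\frac29\cdot0.7Kh\ge Kh/7$. □

### B. Comparison with Sign and Magnitude Rules

Call a protocol a *sign-and-norm protocol* if a client's decision to upload depends on its loss only through the coordinate signs and Euclidean norms of its gradients. The decision may also use the client's index, its coins and all broadcasts. The messages and the server are unrestricted.

This class contains CMFL's rule with any feedback and any thresholds. It also contains tests on the Euclidean norm of an update, and all selection of clients by the server.

**Theorem 4 (Separation).** *There is a rectangle $\mathcal X\subset\mathbb R^2$ on which, for $\Gamma=0$ and $\alpha\le M/4$, every $\alpha$-accurate sign-and-norm protocol has cost $\Omega(\min\{D,M/\alpha\})$. On the same class of instances, RPFL has cost $O(\log(2M/\alpha))$.*

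*Proof.* The second claim is Theorem 2. For the first, write $s=x_1+x_2$ and $t=x_1-x_2$, and let $\mathcal X=\{0\le s\le1,\ |t|\le1\}$.

Use $D'=\min\{D,\lfloor M/(4\alpha)\rfloor\}$ active clients. Ordinary clients have the loss $\frac M{10}\cdot5s$. One uniformly chosen special client has the loss $\frac M{10}(4s\pm3t)$, with a uniform sign. The losses share a minimizer and satisfy (1).

Up to a common factor, the gradients are $(5,5)$, $(7,1)$ and $(1,7)$. These have the same signs and the same norm. Any fixed output has error at least $3M/(10D')>\alpha$ for one of the two choices of sign.

Fix the coins, and consider the reference run in which all active clients are ordinary. The actual run makes the same upload decisions through the round of the special client's first upload. If that client never uploads, the output does not depend on its sign and fails with probability at least $1/2$. So this event has probability at most $1/5$.

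Rank the active clients by their first upload in the reference run, breaking ties by index and placing silent clients last. The special client has rank at least $D'/2$ with probability at least $1/2$. With probability at least $3/10$ it both has such a rank and uploads, and then $\Phi\ge D'/2$. Hence $\mathbb E\Phi\ge3D'/20$. □

## VI. Conclusion

For convex losses and sufficiently many clients, the worst-case number of uploads needed for a small error $\alpha$ is $d\log(M/\alpha)+d(\Gamma/\alpha)^2$, up to a logarithm on the second term. An alignment test of the kind proposed in CMFL attains this bound, provided it uses inner products and the feedback reflects the server's uncertainty. Signs and Euclidean norms alone can cost exponentially more.

We have not determined whether the remaining logarithm is necessary. RPFL also assumes known bounds $\Gamma$ and $M$, and it collects uploads almost one at a time. It is open whether the same upload count can be reached with far fewer broadcasts, or with a server as cheap as gradient descent.
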